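# EFFICIENT FRONTIERS OF PSEUDOLINEAR *n*-SET PROGRAMS: CRITICAL SMOOTHNESS AND DESCRIPTION LENGTH

Claude

*Autonomous unpublished manuscript*

For programs over all $n$-tuples of measurable sets, with $k\ge2$ differentiable pseudolinear objectives and finitely many pseudolinear constraints having a Slater point, the critical smoothness of the efficient frontier is shown to be $k/2$. If $s>k/2$, every $C^s$ hypersurface with positive normals is locally such a frontier. If $1\le s<k/2$, a generic one is nowhere such a frontier. For classes with sufficiently large uniform bounds on the data, $\varepsilon^{-2+2/k+o(1)}$ bits are necessary and sufficient to describe the frontier to accuracy $\varepsilon$ on a cube interior to the ranges of the objectives.

## 1. INTRODUCTION AND PRELIMINARIES

This paper studies which efficient frontiers a pseudolinear $n$-set program can have. Bhatia and Kumar [1] carried the pseudolinear theory of Chew and Choo [6] over to the set functions of Morris [15] and Corley [8], and obtained efficiency conditions and duality theorems. Their examples are linear fractional, and they leave open how much more the class contains. We give two sharp answers for programs with $k$ objectives, posed on all $n$-tuples of sets, whose constraints have a Slater point.

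The first answer (Theorem 3.4) is that $k/2$ derivatives separate the surfaces that always occur locally as frontiers from those that generically do not. No bound on the proportional functions is needed here. In particular, for $k\ge5$ there are strictly convex $C^2$ frontiers of which no open piece comes from such a program. The case of exactly $k/2$ derivatives is left open.

The second answer (Theorem 3.3) concerns uniformly bounded data and a cube interior to the ranges of the objectives. The number of bits needed to describe the frontier there to accuracy $\varepsilon$ grows with exponent exactly $2-2/k$, whatever the number of sets and of constraints. The exponent is $k-1$ for Lipschitz frontiers [11] and $(k-1)/2$ for convex ones [5]. Here it stays below $2$ however many objectives there are.

The closest earlier results concern linear objectives without constraints, whose range is a zonoid. Bourgain, Lindenstrauss and Milman [4] and Matoušek [14] studied the approximation of zonoids by sums of segments, for which the exponent in $\mathbb R^k$ is $2-6/(k+2)$. Those results do not apply to a general pseudolinear function, which involves infinitely many measures. Attainable sets of concave and quasiconcave markets were studied by Billera and Bixby [2], Weber [18] and Kannai and Mantel [10]. Approximate Pareto sets were studied by Papadimitriou and Yannakakis [16] and, in the convex case, recently by Compton *et al.* [7].

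Our sampling argument descends from Maurey's empirical method [17]; combining sampling with a coarse approximation is an idea found in [4] and in Makovoz [13]. The decomposition by random signs in Lemma 2.1 is a classical device for tensor algebras (see Blei [3]). Functions defined by moving hyperplanes, as in Theorem 2.2, appear in Dekel [9]. The main new step is to show that the Lagrange multipliers, however irregularly they vary along the frontier, do not increase the exponent.

As in [1], $(X,A,\mu)$ is a finite atomless measure space with separable $L_1$. An $n$-tuple of subsets of $X$ is a single subset of $n$ disjoint copies of $X$, and the pseudometric of [1] is then equivalent to $\mu(R\Delta S)$. Moreover, all these measure algebras are isomorphic up to a scalar factor. We therefore take $n=1$ and $\mu(X)=1$, and use any convenient space in examples.

We write $d=k-1$. Vectors are compared coordinatewise, and a scalar added to a vector is added to each coordinate. For non-integer $s$, $C^s$ is the Hölder space.

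A set function $\Phi(S)=c+\langle f,I_S\rangle$ with $f\in L_1$ is called *affine*, and $\|\Phi\|=|c|+\|f\|_1$. It extends to $\mathcal K=\{g\in L_\infty:0\le g\le1\}$. We use Lyapunov's theorem in the following form [12]: finitely many affine functions have the same joint range on $A$ as on $\mathcal K$, and this range is compact and convex.

*Definition* 1.1 — A function $F:A\to\mathbb R$ is *differentiable* if for every $S$ there is $DF_S\in L_1$ with
$$F(R)=F(S)+\langle DF_S,I_R-I_S\rangle+o(\mu(R\Delta S)).$$
It is *pseudolinear*, with proportional function $p>0$, if it is differentiable and
$$F(R)-F(S)=p(R,S)\,\langle DF_S,I_R-I_S\rangle\quad\text{for all }R,S\in A.\tag{1.1}$$

By Theorem 2.1 of [1], this says that $F$ is both pseudoconvex and pseudoconcave. Since $A$ is connected, the range of $F$ is an interval.

## 2. PSEUDOLINEAR *n*-SET FUNCTIONS AND THEIR LEVEL SETS

We first show that the level sets of a pseudolinear function form a rectifiable curve of hyperplanes.

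**Theorem 2.1** — Let $F$ be pseudolinear and take the values $-1$ and $3$. Then there are $r\in(0,1)$ and affine functions $\Phi_t$, $0\le t\le2$, such that:

(a) $\Phi_t(S)$ has the sign of $F(S)-t$.

(b) The sum of $\|\Phi_0\|$ and the total variation of $t\mapsto\Phi_t$ is at most $10/r$.

(c) For every $S$ with $F(S)\in[0,1]$ there is $L\ge1$ such that $\Phi_t(S)\le-(t-F(S))/L$ whenever $0\le t-F(S)\le1/L$.

If $|F|\le M$ and $1/M\le p\le M$, one may take $r=1/(8M^3)$, and then $\Phi_t(S)\le-(t-F(S))/(6M^3)$ whenever $F(S)\le t$.

PROOF : Choose $S_t$ with $F(S_t)=t$ and put $\Phi^\circ_t(g)=\langle DF_{S_t},g-I_{S_t}\rangle$. By (1.1) these functions satisfy (a). Lyapunov's theorem then gives, for $g\in\mathcal K$ and $t<t'$,
$$\Phi^\circ_t(g)\le0\ \Longrightarrow\ \Phi^\circ_{t'}(g)<0.\tag{2.1}$$

Put $g_-=(1-r)I_{S_{-1}}+r/2$, $g_+=(1-r)I_{S_3}+r/2$ and $U=\{u\in L_\infty:|u|\le1/2\}$. Then $g_\pm+rU\subset\mathcal K$. Choose $r$ so small that $\Phi_2^\circ>0$ on $g_++rU$ and $\Phi_0^\circ<0$ on $g_-+rU$. By (2.1), both inequalities hold for every $t\in[0,2]$. Define
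$$\Phi_t=\frac{\Phi_t^\circ}{\Phi_t^\circ(g_+)-\Phi_t^\circ(g_-)},\qquad\text{so that}\qquad\Phi_t(g)=-\theta_t+\langle f_t,g-g_-\rangle$$
with $0<\theta_t<1$ and $\langle f_t,g_+-g_-\rangle=1$. In particular $\|f_t\|_1\ge1$, and positivity on $g_++rU$ gives
$$1\ge\Phi_t(g_+)\ge r\|f_t\|_1/2\ge r/2.\tag{2.2}$$

For $u\in U$, the function $\Phi_t$ vanishes on the segment from $g_-+ru$ to $g_++ru$ at the parameter $\theta_t-r\langle f_t,u\rangle$. By (2.1) this parameter increases with $t$. Using both $u$ and $-u$, we get
$$\|f_{t'}-f_t\|_1\le(2/r)(\theta_{t'}-\theta_t)\qquad(t<t').$$
Hence $\|\Phi_{t'}-\Phi_t\|\le(5/r)(\theta_{t'}-\theta_t)$. Also $\|\Phi_0\|\le5/r$ by (2.2). This proves (b).

For (c), put $C=1+\|DF_S\|_1$ and $\theta=(t-F(S))/C$. The function $R\mapsto\mu(R\Delta S)$ is affine. So there is a set $R$ at which this function, $\Phi_t$ and $\langle DF_S,\cdot\rangle$ take the same values as at $(1-\theta)I_S+\theta g_+$. Then $\mu(R\Delta S)\le\theta$, and differentiability gives $F(R)\le F(S)+C\theta=t$ for all small $\theta$. Thus
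$$(1-\theta)\Phi_t(S)+\theta\Phi_t(g_+)=\Phi_t(R)\le0,$$
and (2.2) yields $\Phi_t(S)\le-\theta r/2$.

Under the final hypothesis, $|\Phi_t^\circ|\le3M^2$ on $\mathcal K$, $\Phi_2^\circ(S_3)\ge1/M$ and $\Phi_0^\circ(S_{-1})\le-1/M$. Hence $r=1/(8M^3)$ is admissible. The divisor defining $\Phi_t$ is at most $6M^2$, so the last assertion follows from (1.1). ∎

In the other direction, slowly moving hyperplanes define pseudolinear functions.

**Theorem 2.2** — Let $c\in\mathbb R$, and let $f:\mathbb R\times X\to\mathbb R$ be bounded, measurable in $x$ and $C^1$ in $t$, with $|\partial_tf|\le1/2$. Put
$$E(t,S)=t-c-\int_Sf(t,x)\,d\mu.$$
Then $E(\cdot,S)$ is increasing, and its unique zero $F(S)$ is pseudolinear with $1/3\le p\le3$.

PROOF : The derivative $\partial_tE$ is jointly continuous and lies in $[1/2,3/2]$. Let $t=F(S)$. For some $\tau$ between $t$ and $F(R)$,
$$\langle f(t,\cdot),I_R-I_S\rangle=-E(t,R)=\partial_tE(\tau,R)\,(F(R)-t).$$
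Since $f$ is bounded, $F(R)-t=O(\mu(R\Delta S))$. Therefore $F$ is differentiable with $DF_S=f(t,\cdot)/\partial_tE(t,S)$, and (1.1) holds with $p=\partial_tE(t,S)/\partial_tE(\tau,R)$. ∎

The next lemma supplies the densities that we shall use.

*Lemma* 2.1 — For $s>k/2$ there is $\beta>0$ with the following property. Every $2\pi$-periodic $\varphi$ on $\mathbb R^d$ with $\|\varphi\|_{C^s}\le\beta$ can be written as
$$\varphi(x)=c_0+\int_\Omega\min\Big\{0,\sum_{i=1}^df_i(x_i,\omega)\Big\}\,d\omega.\tag{2.3}$$
Here $\Omega$ is a separable atomless measure space of mass at most $1/2$, and the $f_i(t,\omega)$ are $C^1$ in $t$ with $|f_i|,|\partial_tf_i|\le1/2$.

PROOF : We first obtain a decomposition
$$\varphi(x)=\sum_\nu\beta_\nu\prod_{i=1}^du_{\nu i}(x_i),\qquad\sum_\nu\beta_\nu\kappa_\nu\le C\|\varphi\|_{C^s},\tag{2.4}$$
with $\beta_\nu>0$, $\kappa_\nu\ge1$ and smooth $u_{\nu i}$ satisfying $|u_{\nu i}|\le1/2$ and $|u'_{\nu i}|\le\kappa_\nu$.

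By Jackson's theorem, $\varphi=\sum\varphi_N$ over $N=1,2,4,\dots$, where $\varphi_N$ is a trigonometric polynomial of degree at most $N$ in each variable and $\|\varphi_N\|_\infty\le CN^{-s}\|\varphi\|_{C^s}$.

Let $\Gamma$ consist of $3N$ equally spaced points of the circle. Let $V$ be the de la Vallée Poussin kernel of order $N$, with mean value $1$, divided by $3N$. It has degree less than $2N$. Averaging over $\Gamma$ is exact in degrees below $3N$, so
$$P(t)=\sum_{a\in\Gamma}P(a)V(t-a)\quad(\deg P\le N),\qquad\sum_{a\in\Gamma}|V(t-a)|\le3.$$
The last bound follows by writing the kernel as twice one Fejér kernel minus another.

Take independent random signs $\sigma_{i,a}$ for $i<d$ and $a\in\Gamma$, and put
$$u_i(t)=\sum_{a\in\Gamma}\sigma_{i,a}V(t-a),\qquad w(t)=\sum_{a\in\Gamma^{d-1}}\varphi_N(a,t)\prod_{i<d}\sigma_{i,a_i}.$$
Then $|u_i|\le3$ and $\varphi_N(x)=\mathbb E\,[w(x_d)\prod_{i<d}u_i(x_i)]$. Since $\|w\|_\infty\le3\max_\Gamma|w|$, Khintchine's inequality with exponent $e\ge2$, applied in each of the $d-1$ families of signs, gives
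$$\mathbb E\|w\|_\infty\le C_eN^{1/e+(d-1)/2}\|\varphi_N\|_\infty.$$

Normalize the factors to have modulus at most $1/2$. By Bernstein's inequality for trigonometric polynomials, we may take $\kappa_\nu=N$. The terms arising from $\varphi_N$ then contribute at most $C_eN^{(d+1)/2+1/e-s}\|\varphi\|_{C^s}$ to $\sum\beta_\nu\kappa_\nu$. As $(d+1)/2=k/2<s$, these bounds are summable for large $e$. This proves (2.4).

On the $d$-torus with normalized measure $d\theta$, put
$$b=1-\frac1{2d},\qquad J(\theta)=\min\Big\{0,\sum_i(b-\cos\theta_i)\Big\}.$$
Where $J\ne0$, every $\cos\theta_i$ is positive. Hence $a_0=-\int J\prod\cos\theta_i\,d\theta>0$. Since $J$ is even in each variable,
$$\int J(\theta+\psi)\Big(1+\prod\cos\theta_i\Big)d\theta=\int J\,d\theta-a_0\prod\cos\psi_i.\tag{2.5}$$

Let $\Omega$ consist of one torus for each $\nu$, with measure $(4\beta_\nu\kappa_\nu/a_0)(1+\prod\cos\theta_i)\,d\theta$. On this torus put
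$$f_i(t,\theta)=\frac{b-\cos(\theta_i+\psi_i(t))}{4\kappa_\nu},$$
where $\psi_1=\arccos(-u_{\nu1})$ and $\psi_i=\arccos u_{\nu i}$ for $i>1$. These functions satisfy the stated bounds, and (2.4) and (2.5) give (2.3). The mass of $\Omega$ is at most $1/2$ if $\beta$ is small. ∎

## 3. EFFICIENT FRONTIERS OF THE OPTIMIZATION PROBLEM

We study the program

$$\text{(P)}\qquad\text{Minimize }[F_1(S),\dots,F_k(S)]\quad\text{subject to }H_j(S)\le0\ \ (1\le j\le m),\quad S\in A.$$

All the functions are pseudolinear, and there is a *Slater point* $S^0$, with $H_j(S^0)<0$ for all $j$. Put $q=k+m$ and
$$Y=\{y\in\mathbb R^k:F(S)\le y\text{ for some feasible }S\}.$$
The *efficient frontier* is the set of minimal points of $Y$. These are exactly the values of $F$ at efficient solutions.

*Definition* 3.1 — The class $\mathcal P(k,m,M)$ consists of the programs (P) in which $|F_i|,|H_j|\le M$, all proportional functions lie in $[1/M,M]$, $H_j(S^0)\le-1/M$, and each $F_i$ takes the values $-1$ and $3$.

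The last condition places the cube $[0,1]^k$ inside the ranges of the objectives.

*Definition* 3.2 — A set $Z\subset Y$ is an *$\varepsilon$-Pareto set* if for every $y\in Y\cap[0,1]^k$ there is $z\in Z$ with $z\le y+\varepsilon$. The *description length* $B(\varepsilon)$ is the binary logarithm of the least size of a collection of subsets of $\mathbb R^k$ that contains an $\varepsilon$-Pareto set for every program in $\mathcal P(k,m,M)$.

*Definition* 3.3 — Let $L\ge1$. An *$L$-system* for (P) is a family of affine functions $\Phi_{i,t}$, $1\le i\le q$, $0\le t\le2$, such that:

(i) For $i\le k$, $\Phi_{i,t}(S)$ has the sign of $F_i(S)-t$.

(ii) For $i>k$, $\Phi_{i,t}$ is independent of $t$, has the sign of $H_{i-k}$, and is at most $-1/L$ at $S^0$.

(iii) The norms $\|\Phi_{i,0}\|$ and the total variations of the curves $t\mapsto\Phi_{i,t}$ add up to at most $L$.

A point $y\in[0,1]^k$ is *$L$-regular* for the system if some feasible $S$ satisfies $\Phi_{i,t}(S)\le-(t-y_i)/L$ for all $i\le k$ and $y_i\le t\le y_i+1/L$.

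*Lemma* 3.1 — If each $F_i$ takes the values $-1$ and $3$, then (P) has a family which is an $L$-system for all large $L$, and each frontier point in $[0,1]^k$ is $L$-regular for it when $L$ is large enough. Every program in $\mathcal P(k,m,M)$ has an $L$-system with $L=80qM^3$ for which all of $Y\cap[0,1]^k$ is $L$-regular.

PROOF : Use Theorem 2.1 for the objectives. If $H_j$ vanishes at some $R$, use $\langle D(H_j)_R,\cdot-I_R\rangle$ for this constraint. Otherwise $H_j<0$ everywhere, and we use the constant $-1$. In $\mathcal P(k,m,M)$ these constraint functions have norm at most $3M^2$ and value at most $-1/M^2$ at $S^0$. ∎

We next prove a sampling lemma. Let $T$ be a finite ordered set, and give $\mathbb R^2$ the $\ell_1$ norm. Consider arrays $v=(v_{i,t})_{i\le q,\,t\in T}$ with entries in $\mathbb R^2$, and put $\|v\|_\infty=\max|v_{i,t}|$. The *variation* of $v$ is the sum, over all rows, of the norm of the first entry and the norms of the successive differences. Let $\mathcal V$ be the set of arrays of variation at most $L$.

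*Lemma* 3.2 — Let $K\ge1$, $0<\eta\le\min(1,\delta')$, $n_0\ge1$ and $\ell=\log(8qKL|T|/\eta)$. There is a collection of functionals $\hat I$, depending only on these parameters, whose size has logarithm at most
$$CKL\,\delta'\eta^{-2}\,\ell^4\log(4n_0),$$
with $C$ absolute, and which has the following property. Let $\nu$ be a probability measure on $\mathcal V$. Given at most $n_0$ functions $\xi$ on arrays, each $K$-Lipschitz with $\xi(0)=0$, some $\hat I$ in the collection satisfies, for all of them,
$$\Big|\hat I(\xi)-\int\xi\,d\nu\Big|\le\eta\max\Big\{1,\frac1{\delta'}\int|\xi|\,d\nu\Big\}.\tag{3.1}$$

PROOF : Put $l_*=\lceil\log_2(4KL/\eta)\rceil$ and $\pi_0v=0$. For $1\le l\le l_*$, define a piecewise constant array $\pi_lv$ as follows. Scan each row, starting from the reference value $0$. Whenever an entry differs from the reference value by more than $2^{-l-1}L$, make it the new reference value. Record its position and its value, rounded to within $2^{-l-1}L$.

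There are at most $2^{l+1}$ records in all. Thus $\|\pi_lv-v\|_\infty\le2^{-l}L$, and $\pi_lv$ is specified by $C2^l\ell$ bits.

Put $a_l=KL2^{-l}$ and
$$\xi_l(v)=\operatorname{sign}\xi(\pi_lv)\,\big(|\xi(\pi_lv)|-a_l\big)_+.$$
Then $\xi_0=0$, $|\xi_l|\le|\xi|$ and $|\xi_l-\xi|\le2a_l$ on $\mathcal V$. The difference $\xi_l-\xi_{l-1}$ depends on $v$ only through $\pi_lv$ and $\pi_{l-1}v$. It satisfies
$$|\xi_l-\xi_{l-1}|\le6a_l,\qquad\int(\xi_l-\xi_{l-1})^2d\nu\le12a_l\int|\xi|\,d\nu.$$

Draw $N_l=\lceil112\,l_*^2a_l\delta'\eta^{-2}\log(4n_0)\rceil$ independent points from $\nu$. By Bernstein's probability inequality and a union bound, with probability at least $1/2$ their empirical means estimate all the integrals $\int(\xi_l-\xi_{l-1})\,d\nu$ to within $1/(2l_*)$ times the right side of (3.1).

Fix such a sample for each $l$, and let $\hat I(\xi)$ be the sum of the empirical means. Since $2a_{l_*}\le\eta/2$, (3.1) holds. The functional $\hat I$ is specified by $C\ell\sum_lN_l2^l$ bits. As $a_l2^l=KL$ and $2^{l_*}\le8KL/\eta$, this gives the stated bound. ∎

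**Theorem 3.1** (*Coding the frontier*) — Fix $k$, $m$ and $L$, and let $0<\varepsilon\le1/(2L)$. There is a collection $\mathcal Z$ of subsets of $\mathbb R^k$ with the following property. For every program with an $L$-system there is $Z\in\mathcal Z$ such that $Z\subset Y$ and every $L$-regular $y$ satisfies $z\le y+2\varepsilon$ for some $z\in Z$. Moreover,
$$\log|\mathcal Z|\le\min\big\{C(k,m,L)\,\varepsilon^{-2+2/k},\ (qL)^C\varepsilon^{-2}\big\}\log^5(1/\varepsilon),$$
where the exponent $C$ is absolute.

PROOF : *Step* 1: *The dual function.* Let $T=\varepsilon\mathbb Z\cap[0,2]$. For $z\in T^k$, put $z_i=0$ when $i>k$. Let $\Delta$ be the unit simplex of $\mathbb R^q$, and define
$$G(\lambda,z)=\min_{S\in A}\sum_i\lambda_i\Phi_{i,z_i}(S),\qquad h(z)=\max_{\lambda\in\Delta}G(\lambda,z).$$
By Lyapunov's theorem and the minimax theorem, $h(z)=\min_S\max_i\Phi_{i,z_i}(S)$. Hence $h(z)\le0$ implies $z\in Y$.

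Let $y$ be $L$-regular with corresponding set $S$, and choose $z\in T^k$ with $y+\varepsilon\le z\le y+2\varepsilon$. Put $\theta=\varepsilon/(4L^2)$. At $(1-\theta)I_S+\theta I_{S^0}$, the objective functions $\Phi_{i,z_i}$ are at most $-\varepsilon/(2L)$, and the constraint functions are at most $-\theta/L$. Therefore
$$z\in D:=\{z\in T^k:h(z)\le-6\eta\},\qquad\eta=\frac{\varepsilon}{24L^3}.$$

It is thus enough to encode a set $D'\subset T^k$ and a function $\hat h$ on it such that:

- every point of $D$ is $\ge$ some point of $D\cap D'$;
- $|\hat h-h|\le3\eta$ on $D'$.

Then $Z=\{z\in D':\hat h(z)\le-3\eta\}$ has the required properties.

Let $\Delta'$ be the grid in $\Delta$ with denominator $\lceil2qL/\eta\rceil$, and put $h'(z)=\max_{\lambda\in\Delta'}G(\lambda,z)$. Then $h'\le h\le h'+\eta$.

*Step* 2: *A change of measure.* Write $\Phi_{i,t}(S)=c_{i,t}+\langle f_{i,t},I_S\rangle$, and let $w(x)$ be the array $(c_{i,t},f_{i,t}(x))$. Its variation $e(x)$ has integral $e_0\le L$. Let $\nu$ be the law of $e_0w(x)/e(x)$ under the probability measure $e\,d\mu/e_0$. Then $\nu$ is carried by $\mathcal V$, and $\int\xi\,d\nu=\int\xi(w)\,d\mu$ for positively homogeneous $\xi$.

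With $\chi(c,f)=c+\min(0,f)$, put
$$\chi_{\lambda,z}(v)=\chi\Big(\sum_i\lambda_iv_{i,z_i}\Big),\qquad\text{so that}\qquad G(\lambda,z)=\int\chi_{\lambda,z}\,d\nu.$$
These functions are $1$-Lipschitz and bounded by $L$ on $\mathcal V$. Apply Lemma 3.2 to them for $\lambda\in\Delta'$ and $z\in T^k$, with $K=1$ and $\delta'=L$. Taking $D'=T^k$ gives the second bound in the theorem. The remaining steps prove the first.

*Step* 3: *Cells.* Put $\delta=\varepsilon^{2/k}\ge\eta$. For each $i\le k$, divide $T$ into at most $1+L/\delta$ intervals on each of which $\|\Phi_{i,t}-\Phi_{i,t'}\|\le\delta$. Products of these intervals are called cells. If $z,z'$ lie in the same cell, then
$$\int|\chi_{\lambda,z}-\chi_{\lambda,z'}|\,d\nu\le\delta\qquad(\lambda\in\Delta).\tag{3.2}$$

Retain a cell if it meets $D$ and no cell that is strictly lower in every coordinate meets $D$. Let $D'$ be the union of the retained cells. By descending through cells we see that every point of $D$ is $\ge$ a point of $D\cap D'$. Each diagonal of the array of cells contains at most one retained cell. So at most $k(1+L/\delta)^{k-1}$ cells are retained.

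*Step* 4: *Localizing the multipliers.* Fix a retained cell $Q$, with least point $z^Q$, and write $h_Q=h'(z^Q)$. By (3.2), the set
$$\Lambda_Q=\{\lambda\in\Delta':G(\lambda,z^Q)\ge h_Q-2\delta\}$$
contains every maximizer of $G(\cdot,z)$ over $\Delta'$, for every $z\in Q$.

Choose $\lambda^0,\dots,\lambda^r\in\Lambda_Q$ spanning a simplex of maximal volume in the affine hull of $\Lambda_Q$. Here $r+1\le q$. By maximality, $\Lambda_Q$ is contained in
$$P_Q=\Big\{\lambda\in\Delta':\lambda=\sum_j\theta_j\lambda^j,\ \sum_j\theta_j=1,\ |\theta_j|\le1\Big\}.$$

For $\lambda\in P_Q$ and $z\in Q$, define
$$\xi_{\lambda,z}=\chi_{\lambda,z}-\sum_j\theta_j\chi_{\lambda^j,z^Q},\qquad\gamma(\lambda,z)=h'(z)-G(\lambda,z)\ge0.$$
We claim that
$$\int|\xi_{\lambda,z}|\,d\nu\le11q^2\delta+\gamma(\lambda,z).\tag{3.3}$$

Let $\bar\lambda$ be the centroid of the $\lambda^j$. For fixed $v$, the function $\lambda\mapsto\chi_{\lambda,z^Q}(v)$ is the minimum of two linear functions. Let $a_v$ be the one that is active at $\bar\lambda$, taking the first in case of a tie. Put
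$$\psi_\lambda(v)=a_v(\lambda)-\chi_{\lambda,z^Q}(v)\ge0,\qquad a(\lambda)=\int a_v(\lambda)\,d\nu.$$

We have $a(\lambda^j)\ge G(\lambda^j,z^Q)\ge h_Q-2\delta$. The average of these $r+1$ numbers is $a(\bar\lambda)=G(\bar\lambda,z^Q)\le h_Q+\delta$. Hence $|a(\lambda^j)-h_Q|\le3q\delta$ for every $j$, and so $a(\lambda)\le h_Q+3q^2\delta$ on $P_Q$. Together with (3.2), this gives
$$\int\psi_{\lambda^j}\,d\nu\le5q\delta,\qquad\int\psi_\lambda\,d\nu\le3q^2\delta+2\delta+\gamma(\lambda,z).$$
Since $a_v$ is linear,
$$\xi_{\lambda,z}=(\chi_{\lambda,z}-\chi_{\lambda,z^Q})-\psi_\lambda+\sum_j\theta_j\psi_{\lambda^j},$$
and (3.3) follows.

*Step* 5: *The code.* Apply Lemma 3.2 to all the functions $\xi_{\lambda,z}$, over all retained cells, with $K=q+1$, $\delta'=11q^2\delta$ and $n_0=|\Delta'||T|^k$. By (3.3) and $\eta\le\delta'$, the error in (3.1) is at most $\eta+\gamma(\lambda,z)$.

Record $\hat I$, the intervals of Step 3, and the retained cells. For each retained cell, also record the points $\lambda^j$ and numbers $G_j$ within $\eta/q$ of $G(\lambda^j,z^Q)$. These data determine
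$$\hat h(z)=\max_{\lambda\in P_Q}\Big[\sum_j\theta_jG_j+\hat I(\xi_{\lambda,z})\Big]\qquad(z\in Q).$$

Every bracket is at most $G(\lambda,z)+2\eta+\gamma(\lambda,z)=h'(z)+2\eta$. At a maximizer of $G(\cdot,z)$ over $\Delta'$ we have $\gamma=0$, so the bracket is at least $h'(z)-2\eta$. Thus $|\hat h-h|\le3\eta$ on $D'$.

The number of recorded bits is at most
$$C(k,m,L)\big(\delta^{-(k-1)}\log(1/\varepsilon)+\delta\varepsilon^{-2}\log^5(1/\varepsilon)\big).$$
Both $\delta^{-(k-1)}$ and $\delta\varepsilon^{-2}$ equal $\varepsilon^{-2+2/k}$. ∎

**Theorem 3.2** (*Realization*) — Let $s>k/2$, and let $\varphi$ be $2\pi$-periodic on $\mathbb R^d$ with sufficiently small $C^s$ norm. Then there is a program in $\mathcal P(k,0,5k)$ whose efficient frontier over $(-1,2)^d$ is the graph of
$$g(x)=\tfrac12-\sum_{i=1}^dx_i+\varphi(x).$$

PROOF : We may assume that $|\varphi|\le1/8$, that all partial derivatives of $g$ are negative, and that Lemma 2.1 applies. Enlarge $\Omega$ to a probability space by adding atomless pieces $X_1,\dots,X_d$ of positive measure. Put
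$$\zeta_i(S)=8\,\frac{\mu(S\cap X_i)}{\mu(X_i)}-4.$$
For $i\le d$, let $F_i(S)$ be the solution $t$ of
$$t=\zeta_i(S)+\int_{S\cap\Omega}f_i(t,\omega)\,d\omega,$$
and put $F_k(S)=\frac12+c_0-\sum_i\zeta_i(S)$.

By Theorem 2.2 these functions are pseudolinear, with proportional functions in $[1/3,3]$. By (2.3), $-1/8\le c_0\le1/8+d/2$. It follows that each $F_i$ takes the values $-1$ and $3$ and is bounded by $5k$.

Fix $x\in(-1,2)^d$. For $i\le d$, the inequality $F_i(S)\le x_i$ is equivalent to
$$\zeta_i(S)\le x_i-\int_{S\cap\Omega}f_i(x_i,\omega)\,d\omega.$$
The right side lies in $[-4,4]$. So, whatever $S\cap\Omega$ is, all these inequalities can be made equalities by choosing the sets $S\cap X_i$. The least value of $F_k$ subject to them is therefore
$$\tfrac12+c_0-\sum_ix_i+\min_S\int_{S\cap\Omega}\sum_if_i(x_i,\omega)\,d\omega=g(x).$$
Thus $Y$ coincides over $(-1,2)^d$ with the epigraph of $g$. Since $g$ is strictly decreasing in each variable, the minimal points there form its graph. ∎

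We shall use the following result of Kolmogorov and Tikhomirov [11].

**(KT)** Given a ball of $C^s$ and a cube in its $d$-dimensional domain, the ball contains, for all small $\varepsilon$, at least $\exp(c\varepsilon^{-d/s})$ functions whose mutual uniform distances on that cube exceed $\varepsilon$.

The usual proof adds disjointly supported bumps to the centre of the ball, so it applies to periodic functions as well.

*Lemma* 3.3 — Let $Q\subset\mathbb R^d$ be a cube, $Q'$ the concentric cube of half the size, and let $\gamma>0$ be less than a quarter of the side of $Q$. Let $g$ and $\tilde g$ be $K$-Lipschitz on $Q$ for the maximum norm, with graphs contained in the frontiers of $Y$ and $\tilde Y$ respectively. Suppose that $Z\subset Y\cap\tilde Y$, and that for a dense set of points $y$ of each graph some $z\in Z$ satisfies $z\le y+\gamma$. Then $|g-\tilde g|\le(K+1)\gamma$ on $Q'$.

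PROOF : Let $y=(x,g(x))$ be such a point, with $x\in Q'$. Then $y+\gamma\in\tilde Y$. Since $(x+\gamma,\tilde g(x+\gamma))$ is minimal in $\tilde Y$, we get $\tilde g(x+\gamma)\le g(x)+\gamma$. Hence $\tilde g(x)\le g(x)+(K+1)\gamma$. Density and symmetry finish the proof. ∎

**Theorem 3.3** (*Description length*) — For all $k\ge2$, $m\ge0$ and $M\ge5k$,
$$\lim_{\varepsilon\to0}\frac{\log B(\varepsilon)}{\log(1/\varepsilon)}=2-\frac2k.$$
Moreover, for $\varepsilon\le1/2$,
$$B(\varepsilon)\le\min\big\{C(k,m,M)\,\varepsilon^{-2+2/k},\ ((k+m)M)^C\varepsilon^{-2}\big\}\log^5(1/\varepsilon),$$
where the exponent $C$ is absolute.

PROOF : The upper bounds follow from Lemma 3.1 and Theorem 3.1, applied with $\varepsilon/L$ in place of $\varepsilon$.

For the lower bound, fix $s>k/2$ and take the programs of Theorem 3.2, with $\varphi$ in a small ball of $C^s$. Add $m$ constant constraints $H_j=-1$. Over $Q=[0,1/(4k)]^d$, their frontiers lie in $[0,1]^k$ and are uniformly Lipschitz. By Lemma 3.3, two of these programs with a common $\varepsilon$-Pareto set have $|\varphi-\tilde\varphi|\le C\varepsilon$ on $Q'$. Hence (KT) gives $B(\varepsilon)\ge c\,\varepsilon^{-d/s}$ for small $\varepsilon$. As $s$ decreases to $k/2$, the exponent $d/s$ tends to $2-2/k$. ∎

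For $s\ge1$, let $\mathcal G_s$ be the open subset of $C^s([0,1]^d)$ consisting of the functions whose first partial derivatives are all negative. Their graphs are hypersurfaces with positive normals.

**Theorem 3.4** (*Critical smoothness*) — Let $k\ge2$.

(a) If $s>k/2$ and $g\in\mathcal G_s$, then near each point lying over $(0,1)^d$ the graph of $g$ coincides with the efficient frontier of an unconstrained program (P).

(b) If $1\le s<k/2$, then for all $g$ in a residual subset of $\mathcal G_s$, no nonempty relatively open part of the graph of $g$ is contained in the efficient frontier of any program (P), whatever the number of constraints.

PROOF : (a) Translating the objectives and multiplying them by positive constants preserves pseudolinearity. So we may assume that the point is the origin and that $\nabla g(0)=(-1,\dots,-1)$. Since $s>1$, the functions
$$\rho^{-1}g(\rho x)+\sum_ix_i$$
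tend to zero in $C^s([-2,2]^d)$ as $\rho\to0$. Multiply them by a fixed smooth cutoff, supported in $(-2,2)^d$ and equal to $1$ near the origin, and extend periodically. For small $\rho$, apply Theorem 3.2 and undo the changes of scale.

(b) Let $W\subset\mathbb R^k$ and $Q\subset[0,1]^d$ be cubes with rational vertices, and let $m\ge0$ and $L\ge1$ be integers. Let $\mathcal E(W,Q,m,L)$ be the set of $g\in\mathcal G_s$ with the following two properties:

- The graph of $g$ over $Q$ lies in $W$ and in the frontier of some program with $m$ constraints.
- After the change of scale taking $W$ to $[0,1]^k$, that program has an $L$-system whose $L$-regular points are dense in this graph.

Suppose that an open part of the graph of $g$ lies in a frontier. Its projection on each coordinate axis contains an interval of values of the corresponding objective, around the corresponding coordinate of any interior point. Choose a small rational cube $W$ around such a point. After rescaling, every objective takes the values $-1$ and $3$. By Lemma 3.1, every point of this part of the graph inside $W$ is $L$-regular for some integer $L$. By Baire's theorem, for one $L$ these points are dense over some rational cube $Q$. Thus $g$ belongs to one of the countably many sets $\mathcal E(W,Q,m,L)$.

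It remains to show that each of these sets is nowhere dense. Suppose that one is dense in a ball of $\mathcal G_s$. The functions in this ball are uniformly Lipschitz. By Lemma 3.3, two of them that belong to $\mathcal E(W,Q,m,L)$ and receive the same set $Z$ in Theorem 3.1 differ by at most $C_1\varepsilon$ on $Q'$. By (KT) and density, there are $\exp(c\varepsilon^{-d/s})$ such functions with mutual distances greater than $C_1\varepsilon$ on $Q'$. Therefore
$$c\,\varepsilon^{-d/s}\le C\varepsilon^{-2d/k}\log^5(1/\varepsilon)$$
for all small $\varepsilon$. This is impossible when $s<k/2$. ∎

*Remark* 3.1 : The functions with positive definite Hessian form a nonempty open subset of $\mathcal G_2$. For $k\ge5$, Theorem 3.4(b) therefore gives strictly convex $C^2$ frontiers of which no open piece belongs to the frontier of a program (P).

*Remark* 3.2 : The domain of (P) cannot be replaced by an arbitrary convex subfamily of $A$. Let $X_1,\dots,X_k$ be disjoint sets of positive measure, and put $F_i(S)=\mu(S\cap X_i)/\mu(X_i)$. For any compact convex $C\subset[0,1]^k$, the subfamily $\{S:F(S)\in C\}$ is convex by Lyapunov's theorem, and its image is $C$.

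*Remark* 3.3 : Consider unconstrained linear fractional objectives, as in Example 2.1 of [1], with uniformly bounded numerators and with denominators in a fixed compact subinterval of $(0,\infty)$. Their range is a Lipschitz image of a translated zonoid in $\mathbb R^{2k}$. For $k\ge3$, this zonoid is within $\varepsilon$ of a sum of $O(\varepsilon^{-2+3/(k+1)})$ segments [14]. Such programs therefore have description exponent at most $2-3/(k+1)$, which is less than $2-2/k$. So, for three or more objectives, their frontiers form a strictly smaller class than those of pseudolinear programs, even up to uniform approximation.
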